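\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wealth}{\operatorname{Wealth}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Varying Norms Without Paying for the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization with an increasing sequence of norms revealed online. Cutkosky (2020) obtained regret $\tilde O(\|u\|_{T-1}\sqrt{V_T})$, where $V_t=\sum_{s\le t}\|g_s\|_{s-1,\star}^2$. We replace $\|u\|_{T-1}\sqrt{V_T}$ by $\sum_{t<T}(\|u\|_t-\|u\|_{t-1})\sqrt{1+V_T-V_t}$, so that each increase in the norm of the comparator is charged only for later gradients. This term carries no logarithm. The logarithmic price of not knowing $u$ falls only on the directional variance $\sum_t\ip{g_t}{u}^2$ and on an additive range term. Our bound holds on every closed convex domain, is never worse than the earlier one by more than a constant factor, and can be better by a factor of nearly $\sqrt T$. Lower bounds show that both main terms are necessary. As applications, we sharpen the tuning-free bound for full-matrix AdaGrad, and we reduce the factor $r\log T$ in rank-$r$ full-matrix bounds to $r+\log T$ whenever the gradient covariance grows regularly.
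\end{abstract}

\section{Introduction}

In online convex optimization \cite{zinkevich}, a learner repeatedly picks a point $w_t$ from a convex set $W$ and is then shown a convex loss. Replacing each loss by its linearization at $w_t$ can only increase the regret. We therefore write $g_t$ for a subgradient at $w_t$ and measure performance against a comparator $u\in W$ by
\[
R_T(u)=\sum_{t=1}^T\ip{g_t}{w_t-u}.
\]
Regret bounds are stated in terms of a norm, and a good norm usually becomes apparent only as data arrive. Cutkosky \cite{cutkosky20} modeled this with an increasing sequence of norms $\|\cdot\|_0\le\|\cdot\|_1\le\cdots$, generated online. Let $V_t=\sum_{s\le t}\|g_s\|_{s-1,\star}^2$. Omitting lower-order terms and the strong-convexity constant of the norms, his main theorem reads
\begin{equation}\label{eq:old}
R_T(u)\le O\left(\epsilon+\|u\|_{T-1}\sqrt{V_T\log\left(1+\|u\|_{T-1}V_T/\epsilon\right)}\right),
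\end{equation}
where $\epsilon>0$ is chosen by the user. Suitable choices of norms then give several ``full-matrix'' bounds.

Later work has refined these consequences. Mhammedi and Koolen \cite{mk} obtained a scale-free full-matrix bound on $\R^d$ in terms of a log-determinant. Chen, Luo and Wei \cite{clw} obtained the fixed-norm, full-matrix and AdaGrad-style bounds simultaneously and with optimism. For a fixed norm there are now sharper logarithms, weaker Lipschitz assumptions and direct treatments of constraints \cite{jc,zjcz,gko}. As far as we know, (\ref{eq:old}) has remained the best guarantee for a general sequence of norms.

There are two sources of slack in (\ref{eq:old}). It multiplies the \emph{final} norm of $u$ by \emph{all} the gradients, including those that arrived while $u$ was still small. It also multiplies the logarithm by the full size of the gradients, although they may be nearly orthogonal to $u$. We remove both. With $\|u\|_{-1}=0$, define
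\begin{equation}\label{eq:GQ}
\Gamma_T(u)=\sum_{t=0}^{T-1}\big(\|u\|_t-\|u\|_{t-1}\big)\sqrt{1+V_T-V_t},
\qquad Q_T(u)=\sum_{t=1}^T\ip{g_t}{u}^2 .
\end{equation}
Our main result, Theorem \ref{thm:main}, is an algorithm that guarantees, for all $T$ and all $u\in W$,
\begin{equation}\label{eq:new}
R_T(u)\le O\left(\epsilon+\Gamma_T(u)+\sqrt{Q_T(u)\,L}+\|u\|_{T-1}L\right),
\end{equation}
where $L$ is logarithmic in $V_T$ and $\|u\|_{T-1}/\epsilon$.

This implies (\ref{eq:old}), and it also implies a bound in which each gradient meets only the norm of its own round:
\begin{equation}\label{eq:local}
R_T(u)\le\tilde O\left(\epsilon+\|u\|_{T-1}+\sqrt{\sum_{t=1}^T\|u\|_{t-1}^2\|g_t\|_{t-1,\star}^2}\right).
\end{equation}
The gain can be polynomial. Suppose that $\|g_t\|_{t-1,\star}=1$ throughout, and that $u$ relies on features that appear only in the last $k$ rounds, so that $\|u\|_t\le\|u\|_{T-1}/\sqrt T$ for $t<T-k$. Then (\ref{eq:old}) gives $\tilde O(\|u\|_{T-1}\sqrt T)$, while (\ref{eq:new}) gives $\tilde O(\|u\|_{T-1}\sqrt k)$.

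The improvement also matters when the norms grow gradually. If the gradients span $r$ dimensions, the full-matrix bounds of \cite{co,mk} have leading term $\sqrt{Q_T(u)\,r\log T}$ on $W=\R^d$. Cutkosky \cite{cutkosky20} allowed constraints at the cost of a further factor $\sqrt{\log T}$, and left its removal open. Our theorem removes it. If $\sum_{s\le t}g_sg_s^\top$ keeps roughly the same shape as it grows, as it does for i.i.d.\ gradients, the same algorithm has leading term
\begin{equation}\label{eq:regular}
\sqrt{Q_T(u)\,(r+\log T)},
\end{equation}
which improves on the unconstrained bounds too.

Section \ref{sec:prelim} fixes the setting and recalls the ideas on which we build. Section \ref{sec:main} constructs the algorithm. Sections \ref{sec:full} and \ref{sec:ada} apply it to full-matrix bounds and to AdaGrad, and Section \ref{sec:lower} shows that the two main terms of (\ref{eq:new}) cannot be improved.

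\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Setup}

Let $X$ be a real reflexive Banach space, such as $\R^d$, and let $W\subset X$ be nonempty, closed and convex. The set $W$ need not be bounded or contain $0$. Every norm below is equivalent to the norm of $X$, and $\|g\|_\star=\sup_{\|x\|\le1}\ip gx$. We write $\|\cdot\|_{\mathbf p}$ for the $\ell_p$ norm and $\log$ for the natural logarithm.

The norm $\|\cdot\|_{t-1}$ is revealed before round $t$ and may depend arbitrarily on the past. As in \cite{cutkosky20}, we assume:
\begin{enumerate}
\item[(A1)] $\|x\|_{t-1}\le\|x\|_t$ and $c_t:=\|g_t\|_{t-1,\star}^2\le1$ for all $x$ and $t\geq 1$.
\item[(A2)] For a known $\sigma\in(0,1]$, each $f=\frac12\|\cdot\|_t^2$ is $\sigma$-strongly convex with respect to $\|\cdot\|_t$. That is, for $p\in[0,1]$,
\[
f((1-p)x+py)\le(1-p)f(x)+pf(y)-\tfrac\sigma2p(1-p)\|x-y\|_t^2 .
\]
\end{enumerate}
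It is useful to specify the range of the gradients separately. Before round $t$, the learner also receives a norm $\rho_{t-1}$ such that:
\begin{enumerate}
\item[(A3)] $\rho_{t-1}(x)\le\rho_t(x)$ and $|\ip{g_t}x|\le\rho_{t-1}(x)$ for all $x$ and $t\geq 1$.
\end{enumerate}
This is no restriction, because $\rho_t=\|\cdot\|_t$ always qualifies. A smaller choice improves the bound. We use $\Gamma_T$ and $Q_T$ from (\ref{eq:GQ}), with $V_0=0$, and put
\begin{align}
L_T(u)&=\log\left(e+\frac{4\rho_{T-1}(u)+\sqrt{2Q_T(u)}}{\epsilon}\right)+14\log(3+V_T),\label{eq:L}\\
B_T(u)&=\epsilon+\frac{75}{\sqrt\sigma}\,\Gamma_T(u)+\sqrt{8Q_T(u)L_T(u)}+4\rho_{T-1}(u)L_T(u).\label{eq:B}
\end{align}
We have not optimized the constants. From here on, $O(\cdot)$ hides only absolute constants.

\subsection{Parameter-Free Algorithms}

A betting algorithm \cite{op,co} starts with wealth $\epsilon$ and outputs its current wealth times a betting fraction $v_t$. A lower bound on the final wealth then becomes a regret bound by duality \cite{mo}. Cutkosky and Sarlos \cite{cs} learn a vector-valued fraction with an inner parameter-free algorithm. For a fixed norm and no constraints, their analysis already attaches $\log(\|u\|/\epsilon)$ to $Q_T(u)$ alone, although their inner algorithm contributes a logarithm of its own. This is the closest precursor of the way (\ref{eq:new}) distributes its logarithms.

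We borrow several other ideas. Our inner algorithm is Follow-the-Regularized-Leader (FTRL) \cite{mcmahan} with a second-order correction to the losses, as in \cite{metagrad,clw}. It has an extra scalar coordinate whose comparator value is chosen only in the analysis, a feature of conic lifting as well \cite{gko}. We restart it on the geometric covering intervals of \cite{dgs}, measured by a data-dependent clock as in \cite{zlz}, and move wealth between copies in the spirit of Fixed Share \cite{hw}. Finally, we enforce constraints by adding a normal vector of $W$ to the loss, a familiar view of projection \cite{mcmahan}. We absorb this vector through an exponential reweighting of the wealth, similar to the one that Mart\'inez-Rubio and Orabona \cite{mro} use for scalar hints.

\section{Adapting to the Increments of the Norm}\label{sec:main}

Suppose for a moment that $T$ is known and $c_t=1$. Cut time into blocks of lengths $T/2,T/4,\dots,1$ and restart in each block. If the block of length $2^j$ costs $2^{j/2}$ times the norm of $u$ at its end, then an increment of the norm at time $t$ is charged a geometric series with sum $O(\sqrt{T-t})$. The total is $O(\Gamma_T(u))$.

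Three things stand in the way of this plan. The blocks depend on the unknown horizon. Restarting a parameter-free algorithm incurs its logarithm afresh in every block. And the usual reduction for constraints \cite{co,cutkosky20} changes the directions of the gradients, so it does not preserve $Q_T(u)$. We first design a bettor for a single block, then connect the blocks, and finally add constraints. The proofs of the four lemmas in this section are in the appendix.

The bettor at \emph{level} $j\ge0$ is meant for blocks on which $\sum_tc_t$ is about $2^j$. It runs FTRL on pairs $(v,m)\in X\times\R$, where $v$ is the betting fraction and $m$ scales the learning rate for $v$. Let $\phi(m)=m-1-\log m\geq 0$. The regularizer in round $t$ is
\[
\psi_{t,j}(v,m)=
\begin{cases}
\dfrac{2^j\|v\|_{t-1}^2}{\sigma m}+4\phi(m)&\text{if }m>0\text{ and }\rho_{t-1}(v)\le\frac14,\\[1mm]
\infty&\text{otherwise.}
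\end{cases}
\]
A \emph{state} is a continuous affine function $A(v,m)$ in which $m$ has a nonnegative coefficient. For $\xi\in X^\star$, we write $A+\xi$ for the state $A(v,m)+\ip\xi v$. Define
\[
\wealth_{t,j}(A)=\exp\big(-\min(\psi_{t,j}+A)\big).
\]
This is nonincreasing in $t$ by (A1) and (A3). Since $\min\psi_{t,j}=\psi_{t,j}(0,1)=0$, the constant state $-\log\omega$ has wealth $\omega$. The following lemma says that this quantity behaves like the wealth of a gambler.

\begin{Lemma}\label{lem:bet}
For every state $A$, the function $F=\psi_{t,j}+A$ has a unique minimizer $(v,m)$. Moreover:
\begin{enumerate}
\item[(a)] For each $\xi\in X^\star$, the derivative of $\eta\mapsto\wealth_{t,j}(A+\eta\xi)$ at $0$ is $-\ip\xi v\wealth_{t,j}(A)$.
\item[(b)] For each $\nu\in X^\star$, we have $\wealth_{t,j}(A-\nu)\ge(1+\ip\nu v)\wealth_{t,j}(A)$.
\item[(c)] Let $x=\ip{g_t}v$ and $\ell(v',m')=(1+4x)\ip{g_t}{v'}-2x^2+2^{-j}c_tm'$. Then
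\[
\wealth_{t,j}(A+\ell)\le(1-x)\wealth_{t,j}(A).
\]
\end{enumerate}
\end{Lemma}

\subsection{Unconstrained Domains}

We measure time by the clock $k_t=1+\lfloor V_{t-1}\rfloor$, which starts at $1$ and advances by at most $1$ per round. Level $j$ is \emph{active} in round $t$ if $2^j\le k_t$, and it restarts whenever the clock reaches a multiple of $2^j$. At a restart it forgets its direction, but its wealth is shared with the neighboring levels that restart with it.

Wealth can therefore follow any sequence of adjacent levels while losing only a factor of $3$ per block. For every horizon there is a suitable sequence with $O(\log(3+V_T))$ blocks. The cost of not knowing the horizon is thus an additive $O(\log(3+V_T))$ in the logarithm of the wealth.

Algorithm \ref{alg:main} also accepts a \emph{shift} $\nu_t\in X^\star$, which is an additional linear loss announced before $w_t$ is chosen. When $W=X$, take $\nu_t=0$.

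\begin{algorithm}[ht]
\caption{Betting with Shared Restarts}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} initial wealth $\epsilon$, strong-convexity parameter $\sigma$.
\STATE Set $A_0=-\log\epsilon$. By convention, $Z_{t,j}=0$ if level $j$ is not active in round $t$.
\FOR{$t=1,2,\dots$}
\STATE Receive $\|\cdot\|_{t-1}$ and $\rho_{t-1}$, and set $k_t=1+\lfloor V_{t-1}\rfloor$.
\IF{$t>1$ and $k_t>k_{t-1}$}
\STATE Let $E=\{j\geq 0:2^j\text{ divides }k_t\}$.
\STATE For each $j\in E$, reset $A_j$ to the constant $-\log\big(\frac13\sum_{i\in E,\ |i-j|\le1}Z_{t-1,i}\big)$.
\ENDIF
\STATE Receive the shift $\nu_t$. For each active $j$, set $A_j\leftarrow A_j+\nu_t$.
\STATE For each active $j$, let $(v_{t,j},m_{t,j})$ minimize $\psi_{t,j}+A_j$, and set $Y_{t,j}=\wealth_{t,j}(A_j)$.
\STATE Output $w_t=\sum_{j\text{ active}}Y_{t,j}v_{t,j}$ and receive $g_t$.
\FOR{each active $j$}
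\STATE Set $x_{t,j}=\ip{g_t}{v_{t,j}}$ and $\ell_{t,j}(v,m)=(1+4x_{t,j})\ip{g_t}v-2x_{t,j}^2+2^{-j}c_tm$.
\STATE Set $A_j\leftarrow A_j+\ell_{t,j}$ and then $Z_{t,j}=\wealth_{t,j}(A_j)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

A level $j\ge1$ first becomes active when the clock reaches $2^j$. At that moment both $j$ and $j-1$ belong to $E$, so the level starts with positive wealth. In particular, all logarithms in the algorithm are finite.

\begin{Lemma}\label{lem:unc}
Assume (A1)--(A3). For arbitrary shifts, all $T\ge1$ and all $u\in X$, Algorithm \ref{alg:main} guarantees
\[
\sum_{t=1}^T\ip{g_t+\nu_t}{w_t-u}\le B_T(u).
\]
\end{Lemma}

\subsection{Adding Constraints}

The right side of Lemma \ref{lem:unc} does not involve the shifts. We may therefore use them, at no cost, to steer $w_t$ into $W$. Let $S_W(\nu)=\sup_{w\in W}\ip\nu w$. With the states $A_j$ as they stand just before $\nu_t$ is received, let
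\[
\Phi_t(\nu)=\sum_{j\text{ active}}\wealth_{t,j}(A_j+\nu).
\]

\begin{Lemma}\label{lem:con}
For every $h\in X^\star$, the convex function $\nu\mapsto\Phi_t(\nu)+S_W(\nu-h)$ has a minimizer. If $\nu_t$ is a minimizer, then $w_t\in W$ and $\ip{\nu_t-h}{w_t-u}\ge0$ for all $u\in W$.
\end{Lemma}

\begin{Theorem}\label{thm:main}
Assume (A1)--(A3), and run Algorithm \ref{alg:main} with $\nu_t$ a minimizer of $\Phi_t+S_W$. Then every $w_t$ belongs to $W$, and for all $T\ge1$ and $u\in W$,
\begin{align*}
R_T(u)\le\epsilon&+\frac{75}{\sqrt\sigma}\sum_{t=0}^{T-1}\big(\|u\|_t-\|u\|_{t-1}\big)\sqrt{1+\sum_{s=t+1}^T\|g_s\|_{s-1,\star}^2}\\
&+\sqrt{8L_T(u)\sum_{t=1}^T\ip{g_t}u^2}+4\rho_{T-1}(u)L_T(u),
\end{align*}
where $\|u\|_{-1}=0$ and $L_T(u)$ is given by (\ref{eq:L}).
\end{Theorem}
\begin{proof}
Lemma \ref{lem:con} with $h=0$ gives $w_t\in W$ and $\ip{g_t}{w_t-u}\le\ip{g_t+\nu_t}{w_t-u}$. Sum over $t$ and apply Lemma \ref{lem:unc}.
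\end{proof}

We now check the two implications claimed in the introduction. Part (a) below is Theorem 5 of \cite{cutkosky20}, in the more precise form given in that paper's appendix. Part (b) is (\ref{eq:local}).

\begin{Corollary}\label{cor:compare}
Take $\rho_t=\|\cdot\|_t$. Write $N=\|u\|_{T-1}$, $\Lambda=\log(e+N(1+V_T)/\epsilon)$ and $P=\sum_{t=1}^T\|u\|_{t-1}^2\|g_t\|_{t-1,\star}^2$. Then the bound $B_T(u)$ of Theorem \ref{thm:main} is at most each of
\begin{enumerate}
\item[(a)] $O\big(\epsilon+N\sqrt{(1+V_T)(\sigma^{-1}+\Lambda)}+N\Lambda\big)$,
\item[(b)] $O\big(\epsilon+\sqrt{P\,(\sigma^{-1}\log(1+V_T)+L_T(u))}+N(\sigma^{-1/2}+L_T(u))\big)$.
\end{enumerate}
\end{Corollary}
\begin{proof}
We have $\Gamma_T(u)\le N\sqrt{1+V_T}$ and $Q_T(u)\le P\le N^2V_T$, so the first summand of $L_T(u)$ is $O(\Lambda)$. For (a), it remains to handle the summand $14\log U$, where $U=3+V_T$. If $\epsilon\le NU^{3/4}$, then $U^{1/4}\le NU/\epsilon$ and hence $\log U=O(\Lambda)$. Otherwise this summand contributes $O(N\sqrt{U\log U}+N\log U)=O(NU^{3/4})=O(\epsilon)$.

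For (b), let $s_t=\sqrt{1+V_T-V_t}$, so that $s_T=1$ and $s_{t-1}^2-s_t^2=c_t$. Summation by parts and Cauchy--Schwarz give
\[
\Gamma_T(u)=N+\sum_{t=1}^T\|u\|_{t-1}(s_{t-1}-s_t)\le N+\sum_{t=1}^T\|u\|_{t-1}\frac{c_t}{s_{t-1}}\le N+\sqrt{P\sum_{t=1}^T\frac{c_t}{s_{t-1}^2}}.
\]
Since $c_t/s_{t-1}^2\le\log(s_{t-1}^2/s_t^2)$, the last sum is at most $\log(1+V_T)$.
\end{proof}

The same argument handles optimism. Given a hint $h_t$ before round $t$, choose $\nu_t$ by Lemma \ref{lem:con} with $h=h_t$, and send $g_t-h_t$ to the algorithm. Then $\ip{g_t}{w_t-u}\le\ip{(g_t-h_t)+\nu_t}{w_t-u}$. Theorem \ref{thm:main} therefore holds with $g_t-h_t$ in place of $g_t$, both in the assumptions and on the right side.

At most $1+\log_2(1+V_T)$ levels are active, and each state consists of one vector and two scalars. When $\rho_t=\|\cdot\|_t$, minimizing $\psi_{t,j}+A_j$ amounts to finding a unit vector that attains a dual norm and solving a convex problem in two scalars. Constraints require one further convex minimization per round, over $\nu$. This is in general more expensive than the single projection used in \cite{cutkosky20}.

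\section{Full-Matrix Bounds}\label{sec:full}

For the next two sections, let $X=\R^d$, assume $\|g_t\|_{\mathbf2}\le1$, and take $\rho_t=\|\cdot\|_{\mathbf2}$. Let $G_t=\sum_{s\le t}g_sg_s^\top$, let $r$ be the rank of $G_T$, and let $D_t=\log\det(I+G_t)$. Thus $Q_t(u)=u^\top G_tu$ and $D_T\le r\log(1+T)$. We use the same norms as \cite{cutkosky20}, so all gains come from Theorem \ref{thm:main}.

\begin{Theorem}\label{thm:full}
Run the algorithm of Theorem \ref{thm:main} with $\|x\|_t^2=x^\top(2I+G_t)x$ and $\sigma=1$. For $u\in W$, let $L=\log(e+\|u\|_{\mathbf2}\sqrt T/\epsilon)+\log(3+D_T)$.
\begin{enumerate}
\item[(a)] For every gradient sequence,
\[
R_T(u)\le O\left(\epsilon+\sqrt{Q_T(u)(D_T+L)}+\|u\|_{\mathbf2}\big(\sqrt{D_T}+L\big)\right).
\]
\item[(b)] Let $1\le t_0\le T$ and $\kappa\ge1$. Suppose that for each $t\in[t_0,T]$ there is an $\alpha_t\in(0,1]$ with $\alpha_tG_T\preceq G_t\preceq\kappa\alpha_tG_T$. Then
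\[
R_T(u)\le O\left(\epsilon+\sqrt{Q_T(u)\big(r\log(e\kappa)+L\big)}+\|u\|_{\mathbf2}\big(\sqrt{t_0(1+D_T)}+L\big)\right).
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
The norms are Euclidean and increasing. Since $2I+G_{t-1}\succeq I+G_t$, the matrix determinant lemma gives
\[
c_t\le g_t^\top(I+G_t)^{-1}g_t=1-e^{D_{t-1}-D_t}\le\min(1,D_t-D_{t-1}).
\]
So (A1)--(A3) hold, $V_T-V_t\le D_T-D_t$, and $L_T(u)=O(L)$. Abbreviate $Q_t=Q_t(u)$. Part (a) follows from $\Gamma_T(u)\le\sqrt{(2\|u\|_{\mathbf2}^2+Q_T)(1+D_T)}$.

For (b), the terms of $\Gamma_T(u)$ with $t<t_0$ sum to at most
\[
\|u\|_{t_0-1}\sqrt{1+D_T}\le\|u\|_{\mathbf2}\sqrt{(1+t_0)(1+D_T)}.
\]
For $t\ge t_0$ we have $\|u\|_t-\|u\|_{t-1}\le\sqrt{Q_t}-\sqrt{Q_{t-1}}$, so the remaining terms vanish if $Q_T=0$. Otherwise put $y_t=\sqrt{Q_t/Q_T}$, and note that $0<y_t^2\le\kappa\alpha_t$ for $t\geq t_0$. For such $t$ we also have $\det(I+G_t)\ge\det(I+\alpha_tG_T)\ge\alpha_t^r\det(I+G_T)$. Hence $V_T-V_t\le r\log(\kappa/y_t^2)$, and the remaining terms sum to at most
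\begin{align*}
\sqrt{Q_T}\sum_{t=t_0}^{T-1}(y_t-y_{t-1})\sqrt{1+r\log(\kappa/y_t^2)}
&\le\sqrt{Q_T}\int_0^1\sqrt{1+r\log(\kappa/y^2)}\,dy\\
&\le\sqrt{Q_T(1+2r+r\log\kappa)}.
\end{align*}
The first step holds because the integrand is nonincreasing, and the second is Jensen's inequality.
\end{proof}

Theorem 6 of \cite{cutkosky20} multiplies $r\log T$ by a second logarithm under the square root, whereas part (a) adds them. This gives the leading order of the unconstrained bounds \cite{co,mk} on every closed convex domain, and answers the first question in the conclusion of \cite{cutkosky20}. Chen, Luo and Wei \cite{clw} reach a constrained bound of the same $\tilde O$ form by a different route, and we make no priority claim for the logarithms in part (a) alone.

Part (b) is where the increments matter: most of the growth of $D_t$ happens early, when $\|u\|_t$ is still small. The algorithm need not know $t_0$ or $\kappa$. For example, let the $g_t$ be i.i.d.\ with second-moment matrix $\Sigma$. By the strong law of large numbers, there is almost surely a finite $t_0$ with $\frac t2\Sigma\preceq G_t\preceq2t\Sigma$ for all $t\ge t_0$. The hypothesis then holds for all $T\geq t_0$ with $\alpha_t=t/(4T)$ and $\kappa=16$, however badly $\Sigma$ is conditioned. This gives (\ref{eq:regular}), even though $D_T\sim r\log T$.

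\section{Full-Matrix AdaGrad}\label{sec:ada}

Cutkosky \cite{cutkosky20} observed that full-matrix AdaGrad \cite{dhs}, with its learning rate tuned in hindsight, has regret of order $\big(u^\top G_T^{1/2}u\cdot\tr G_T^{1/2}\big)^{1/2}$. He achieved this without tuning at the cost of multiplying the trace by a logarithm. In our bound the logarithm multiplies only the largest eigenvalue.

\begin{Theorem}\label{thm:ada}
Run the algorithm of Theorem \ref{thm:main} with $\|x\|_t^2=x^\top(I+G_t)^{1/2}x$ and $\sigma=1$. For $u\in W$, let $L=\log(e+\|u\|_{\mathbf2}/\epsilon)+\log T$. Then
\[
R_T(u)\le O\left(\epsilon+\sqrt{\big(\|u\|_{\mathbf2}^2+u^\top G_T^{1/2}u\big)\big(1+\tr G_T^{1/2}+L\,\lambda_{\max}(G_T^{1/2})\big)}+\|u\|_{\mathbf2}L\right).
\]
\end{Theorem}
\begin{proof}
The norms increase because the matrix square root is operator monotone, and $c_t\le\|g_t\|_{\mathbf2}^2\le1$. For $\delta>0$ we have $(1+\delta)I+G_{t-1}\succeq\delta I+G_t$. Together with the concavity of $M\mapsto\tr M^{1/2}$, this yields, as in \cite{dhs},
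\[
g_t^\top((1+\delta)I+G_{t-1})^{-1/2}g_t\le g_t^\top(\delta I+G_t)^{-1/2}g_t\le2\tr(\delta I+G_t)^{1/2}-2\tr(\delta I+G_{t-1})^{1/2}.
\]
Letting $\delta\to0$ and summing gives $V_T\le2\tr G_T^{1/2}$. Now apply Theorem \ref{thm:main} with $\Gamma_T(u)\le\|u\|_{T-1}\sqrt{1+V_T}$, $L_T(u)=O(L)$, and
\[
\|u\|_{T-1}^2\le\|u\|_{\mathbf2}^2+u^\top G_T^{1/2}u,\qquad Q_T(u)\le\lambda_{\max}(G_T^{1/2})\,u^\top G_T^{1/2}u.\qedhere
\]
\end{proof}

Consequently, once the effective rank $\tr G_T^{1/2}/\lambda_{\max}(G_T^{1/2})$ is at least $L$, the leading term is within a constant factor of the oracle-tuned bound.

\section{Lower Bounds}\label{sec:lower}

We consider deterministic algorithms on $W=X$, and allow them to know all the norms in advance. Both proofs are in Appendix \ref{app:lower}. The first result shows that $\Gamma_T/\sqrt\sigma$ has the right dependence on the growth of the comparator's norm, on the gradient sizes, and on $\sigma$.

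\begin{Theorem}\label{thm:low1}
Let $q,n\ge1$ be integers, let $\sigma=1/q$, and split $T=qn$ rounds into $n$ consecutive groups of $q$. Fix any $0=N_0<N_1\le\dots\le N_n$ and $\gamma_1,\dots,\gamma_n\in(0,1]$. There are increasing norms on a finite-dimensional space, satisfying (A2), with the following property. For every algorithm there are gradients and a comparator $u$ such that $\|g_t\|_{t-1,\star}=\gamma_i$ and $\|u\|_{t-1}\le N_i$ for all $t$ in group $i$, $Q_T(u)\le N_n^2/\sigma$, and
\[
R_T(u)\ge\frac1{3\sqrt\sigma}\sum_{i=1}^n(N_i-N_{i-1})\sqrt{V_T-V_{(i-1)q}}.
\]
\end{Theorem}

For $q=1$ the norms are Euclidean, and the sizes of the comparator and the gradients may be prescribed freely in every round. The sum then differs from the value of $\Gamma_T$ for the prescribed sizes by at most $N_n$, on account of the $1$ under the square root in (\ref{eq:GQ}).

The second result concerns the logarithm. For $K=1$ it is a version of the known price of parameter-freeness \cite{sm,orabona13}.

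\begin{Theorem}\label{thm:low2}
Let $n\ge1$ and $1\le K\le11^n$ be integers, and let $H=9\epsilon\,11^n/K$. There are increasing Euclidean norms $\|\cdot\|_t=\rho_t$ on $\R^K$ with the following property. For every algorithm that guarantees $R_t(0)\le\epsilon$ for all $t$, there are $T\le Kn^2$, gradients of dual norm $1$, and a comparator $u$ such that
\[
Q_T(u)=H^2,\qquad\Gamma_T(u)\le3H,\qquad\|u\|_{T-1}=H/n,\qquad R_T(u)\ge\epsilon+\tfrac14H\sqrt n.
\]
\end{Theorem}

Here $L_T(u)=O(n)$, so the regret is $\Omega(\sqrt{Q_T(u)L_T(u)})$, while all other terms of $B_T(u)$ are $O(H)$. Neither summand of (\ref{eq:L}) can be dropped: the first is $O(1)$ when $K=11^n$, and the second is $O(\log(1+n))$ when $K=1$.

\section{Conclusion}

With increasing norms, each increment of the comparator's norm need only be charged for the gradients that follow it, and this charge is unavoidable. Up to an additive range term, the logarithmic cost of adaptivity involves only the variance of the gradients along the comparator. Both statements hold on arbitrary closed convex domains.

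Some questions remain. We keep logarithmically many bettors, and we do not know whether a constant number suffices. We also do not know whether the minimization over $\nu_t$ can be replaced by a single projection without losing the dependence on $Q_T(u)$. Finally, we assume that the range of each gradient is known in advance, and it would be interesting to combine our bound with the methods of \cite{mk,zjcz} for removing that assumption.

\appendix
\section{Appendix Organization}

Appendices \ref{app:bet}, \ref{app:unc} and \ref{app:con} prove Lemmas \ref{lem:bet}, \ref{lem:unc} and \ref{lem:con}. Appendix \ref{app:unc} also states and proves the fourth lemma needed for Section \ref{sec:main}, which constructs the sequence of blocks. Appendix \ref{app:lower} proves the lower bounds.

\section{Proof of Lemma \ref{lem:bet}}\label{app:bet}

Write $\|\cdot\|=\|\cdot\|_{t-1}$ and $f=\frac12\|\cdot\|^2$. Let $\Pi(v,m)=mf(v/m)$, so that $F=\frac{2^{j+1}}\sigma\Pi+4\phi+A$ on its domain.

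\paragraph{Convexity and existence.} Take two points $z=(v,m)$ and $z'=(v',m')$ of the domain, and put
\[
\Delta=\left\|\frac{v'}{m'}-\frac vm\right\|,\qquad\lambda=\frac{m'}m,\qquad z_\eta=(v_\eta,m_\eta)=(1-\eta)z+\eta z'\quad(0<\eta<1).
\]
Then $v_\eta/m_\eta=(1-p)v/m+pv'/m'$ with $p=\eta m'/m_\eta$. Applying (A2) and multiplying by $m_\eta$ gives
\begin{equation}\label{eq:persp}
\Pi(z_\eta)\le(1-\eta)\Pi(z)+\eta\Pi(z')-\frac\sigma2\cdot\frac{\eta(1-\eta)mm'}{m_\eta}\Delta^2.
\end{equation}
In particular, $F$ is convex. On its domain $v$ is bounded, and $F\to\infty$ uniformly in $v$ as $m\to0$ or $m\to\infty$. Its sublevel sets are therefore closed, bounded and convex. They are weakly compact by reflexivity, so a minimizer exists.

\paragraph{Growth around the minimizer.} From now on let $z$ be a minimizer. By (\ref{eq:persp}),
\[
0\le\frac{F(z_\eta)-F(z)}\eta\le F(z')-F(z)-2^j\frac{(1-\eta)mm'}{m_\eta}\Delta^2-4\left[\phi(m')-\phi(m)-\frac{\phi(m_\eta)-\phi(m)}\eta\right].
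\]
As $\eta\to0$, the bracket tends to $\phi(m')-\phi(m)-\phi'(m)(m'-m)=\phi(\lambda)$. Hence
\begin{equation}\label{eq:growth}
F(z')\ge F(z)+2^jm'\Delta^2+4\phi(\lambda).
\end{equation}
The last two terms vanish together only if $z'=z$, so the minimizer is unique.

\paragraph{Linear perturbations.} Let $\xi\in X^\star$ and $b\ge0$, and set $y=\ip\xi v+m(b-2^{-j-2}\|\xi\|_\star^2)$. We have
\[
\ip\xi{v'}\ge\lambda\ip\xi v-m'\|\xi\|_\star\Delta\ge\lambda\ip\xi v-2^jm'\Delta^2-2^{-j-2}m'\|\xi\|_\star^2.
\]
Adding this and $bm'$ to (\ref{eq:growth}) gives $F(z')+\ip\xi{v'}+bm'\ge F(z)+\lambda y+4\phi(\lambda)$. If $y>-4$, the right side is smallest at $\lambda=4/(4+y)$, and so
\begin{equation}\label{eq:perturb}
\min_{z'}\big[F(z')+\ip\xi{v'}+bm'\big]\ge F(z)+4\log(1+y/4).
\end{equation}

\paragraph{Part (a).} Applying (\ref{eq:perturb}) to $\eta\xi$ and $b=0$ shows that $\min(F+\eta\xi)\ge F(z)+\eta\ip\xi v-o(|\eta|)$ as $\eta\to0$. Evaluating at $z$ shows that $\min(F+\eta\xi)\le F(z)+\eta\ip\xi v$. The chain rule completes the proof.

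\paragraph{Part (b).} Evaluating at $z$ gives $\min(F-\nu)\le F(z)-\ip\nu v$. Therefore $\wealth_{t,j}(A-\nu)\ge e^{\ip\nu v}\wealth_{t,j}(A)$, and $e^s\ge1+s$.

\paragraph{Part (c).} By (A3), $|x|\le\frac14$, so $0\le1+4x\le2$. Take $\xi=(1+4x)g_t$ and $b=2^{-j}c_t$. Then $2^{-j-2}\|\xi\|_\star^2\le b$, so $y\ge y_0:=x(1+4x)\ge-\frac1{16}$. Also $y_0^2\le4x^2$. We use (\ref{eq:perturb}), followed by two applications of $\log(1+s)\ge s-s^2$, which is valid for $s\ge-\frac12$:
\[
\min(F+\ell)-F(z)\ge4\log(1+y_0/4)-2x^2\ge y_0-\frac{y_0^2}4-2x^2\ge x+x^2\ge-\log(1-x).
\]
Negating and exponentiating gives the claim. \qed

\section{Proof of Lemma \ref{lem:unc}}\label{app:unc}

We first construct the sequence of blocks along which we follow the wealth.

\begin{Lemma}\label{lem:path}
For every $n\ge1$, the set $\{1,\dots,n\}$ can be partitioned into consecutive intervals $I_1,\dots,I_K$ of lengths $2^{j_1},\dots,2^{j_K}$ such that:
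\begin{enumerate}
\item[(i)] $j_1=0$, $|j_{i+1}-j_i|\le1$, and $2^{j_i}$ divides $\min I_i$;
\item[(ii)] each length occurs at most three times, and $K\le3\log_2(n+2)$;
\item[(iii)] $n-\max I_i\ge2^{j_i}-1$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Choose $J\ge0$ with $2^{J+1}\le n+2<2^{J+2}$, and write $n+2-2^{J+1}=\sum_{j=0}^Jb_j2^j$ with $b_j\in\{0,1\}$. List the levels $0,1,\dots,J-1$ once each, then $b_J$ copies of $J$, and then $1+b_j$ copies of $j$ for $j=J-1,\dots,0$. The lengths add up to $2(2^J-1)+\sum_jb_j2^j=n$.

The list starts at level $0$ and moves by at most one level at a time. In the ascending part, the interval of level $j$ starts at $2^j$. The rest of the partition starts at $2^J$, and its lengths are nonincreasing powers of two no larger than $2^J$. Each of these intervals therefore starts at a multiple of its length, which proves (i). Part (ii) follows from the construction, since $K\le3J+1$. Finally, an interval of level $j$ is followed by at least one interval of each level $0,\dots,j-1$, which proves (iii).
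\end{proof}

\paragraph{Upper bound on the wealth.} Let $Z_t=\sum_jZ_{t,j}$ for $t\geq 1$, and let $Z_0=\epsilon$. Consider the states in round $t$ just before the shift is added. Their total wealth is $\Phi_t(0)$, and we claim that $\Phi_t(0)\le Z_{t-1}$. For $t=1$ this is an equality. For $t>1$, a level $j$ that was not reset has wealth at most $Z_{t-1,j}$, because $\psi_{t,j}\ge\psi_{t-1,j}$. The levels that were reset have total wealth at most $\sum_{i\in E}Z_{t-1,i}$, because each $Z_{t-1,i}$ is used at most three times, with weight $\frac13$.

Now apply parts (b) and (c) of Lemma \ref{lem:bet} to the shifted states and sum over the active levels:
\[
\sum_jY_{t,j}+\ip{\nu_t}{w_t}\le\Phi_t(0),\qquad Z_t\le\sum_jY_{t,j}-\ip{g_t}{w_t}.
\]
Thus $Z_t\le Z_{t-1}-\ip{g_t+\nu_t}{w_t}$, and
\begin{equation}\label{eq:upper}
\sum_{t=1}^T\ip{g_t+\nu_t}{w_t}\le\epsilon-Z_T.
\end{equation}
This proves the lemma for $u=0$, so assume $u\ne0$.

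\paragraph{Wealth gained in one block.} Fix $v$ with $\rho_{T-1}(v)\le\frac14$, and apply Lemma \ref{lem:path} with $n=k_T\le1+V_T$. The clock skips no value, so the rounds $t\le T$ with $k_t\in I_i$ form a nonempty interval $\mathcal T_i=\{\tau_{i-1}+1,\dots,\tau_i\}$, where $\tau_0=0$ and $\tau_K=T$. By the definition of the clock, $V_{\tau_{i-1}}\ge\min I_i-1$ and $V_{\tau_i-1}<\max I_i$. Since $c_{\tau_i}\le1$, it follows that
\begin{equation}\label{eq:budget}
\sum_{t\in\mathcal T_i}c_t\le2^{j_i}+1\le2^{j_i+1}.
\end{equation}
Put $\omega_i=Z_{\tau_i,j_i}$ and $\omega_0=\epsilon$. For $i\ge2$, property (i) shows that both $2^{j_{i-1}}$ and $2^{j_i}$ divide $\min I_i$, and that these levels are equal or adjacent. Hence level $j_i$ begins $\mathcal T_i$ in a constant state of wealth at least $\omega_{i-1}/3$. The same holds for $i=1$ by the initialization. The level is not reset again during $\mathcal T_i$. Evaluating the minimum that defines $\omega_i$ at $(v,m)$, for any $m>0$, we obtain
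\[
\log\omega_i\ge\log\frac{\omega_{i-1}}3-\psi_{\tau_i,j_i}(v,m)-\sum_{t\in\mathcal T_i}\big(\ip{\nu_t}v+\ell_{t,j_i}(v,m)\big).
\]
Since $4xs-2x^2\le2s^2$ for all real $x$ and $s$, we have $\ell_{t,j}(v,m)\le\ip{g_t}v+2\ip{g_t}v^2+2^{-j}c_tm$. Let $\zeta_i=2^{j_i/2}\|v\|_{\tau_i-1}/\sqrt\sigma$ and choose $m=1+\zeta_i/2$. Using (\ref{eq:budget}) and $\rho_{\tau_i-1}(v)\le\frac14$,
\[
\psi_{\tau_i,j_i}(v,m)+\sum_{t\in\mathcal T_i}2^{-j_i}c_tm\le\frac{\zeta_i^2}m+4(m-1)+2m\le5\zeta_i+2.
\]
Therefore
\begin{equation}\label{eq:block}
\log\frac{\omega_i}{\omega_{i-1}}\ge-(2+\log3)-5\zeta_i-\sum_{t\in\mathcal T_i}\big(\ip{g_t+\nu_t}v+2\ip{g_t}v^2\big).
\end{equation}

\paragraph{Summing over the blocks.} By (ii), $K(2+\log3)\le14\log(3+V_T)$. To sum the $\zeta_i$, expand each norm into its increments:
\[
\sqrt\sigma\sum_{i=1}^K\zeta_i=\sum_{t=0}^{T-1}\big(\|v\|_t-\|v\|_{t-1}\big)\sum_{i:\,\tau_i>t}2^{j_i/2}.
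\]
If $\tau_i>t$, then (iii) and $k_{\tau_i}=\max I_i$ give
\[
2^{j_i}\le1+k_T-k_{\tau_i}\le1+k_T-k_{t+1}\le2+V_T-V_t\le2(1+V_T-V_t).
\]
Each level occurs at most three times, so the inner sum is at most
\[
\frac{3\sqrt2}{1-2^{-1/2}}\sqrt{1+V_T-V_t}\le15\sqrt{1+V_T-V_t}.
\]
Hence $\sum_i\zeta_i\le15\Gamma_T(v)/\sqrt\sigma$. Summing (\ref{eq:block}) and using $Z_T\ge\omega_K$ gives
\begin{equation}\label{eq:lower}
\log Z_T\ge\log\epsilon-14\log(3+V_T)-\frac{75}{\sqrt\sigma}\Gamma_T(v)-2Q_T(v)-\sum_{t=1}^T\ip{g_t+\nu_t}v.
\end{equation}

\paragraph{From wealth to regret.} Write $Q=Q_T(u)$ and $L=L_T(u)\ge1$. Set
\[
a=\max\big(4\rho_{T-1}(u),\sqrt{2Q/L}\big)>0,\qquad v=u/a,
\]
so that $\rho_{T-1}(v)\le\frac14$. Combine (\ref{eq:upper}) and (\ref{eq:lower}) through the inequality $Z_T\ge a\log(Z_T/a)$. Since $\Gamma_T$ and $Q_T$ are homogeneous of degrees one and two,
\[
\sum_{t=1}^T\ip{g_t+\nu_t}{w_t-u}\le\epsilon+\frac{75}{\sqrt\sigma}\Gamma_T(u)+\frac{2Q}a+a\left(\log\frac a\epsilon+14\log(3+V_T)\right).
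\]
Because $a\le4\rho_{T-1}(u)+\sqrt{2Q}$, the last parenthesis is at most $L$. Finally, $2Q/a\le\sqrt{2QL}$ and $aL\le4\rho_{T-1}(u)L+\sqrt{2QL}$. The right side is thus at most $B_T(u)$. \qed

\section{Proof of Lemma \ref{lem:con}}\label{app:con}

Each map $\nu\mapsto\log\wealth_{t,j}(A_j+\nu)$ is a finite-valued supremum of affine functions with uniformly bounded slopes. Hence $\Phi_t$ is convex and continuous. Keeping only level $0$ and restricting its supremum to $m=1$ shows that $\Phi_t(\nu)\ge\exp(c\|\nu\|_{t-1,\star}-C)$, for some $c>0$ and $C$ that do not depend on $\nu$.

The function $S_W(\nu-h)$ is convex and lower semicontinuous. It vanishes at $\nu=h$, and it is at least $\ip{\nu-h}{w}$ for any fixed $w\in W$. So the objective is proper, convex, lower semicontinuous and coercive. Since $X^\star$ is reflexive, it has a minimizer $\nu_t$, and $S_W(\nu_t-h)$ is finite.

By Lemma \ref{lem:bet}(a), the derivative of $\Phi_t$ at $\nu_t$ in direction $\xi$ is $-\ip\xi{w_t}$. Minimality of $\nu_t$ and sublinearity of $S_W$ give, for all $\xi$ and $\eta>0$,
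\[
0\le\Phi_t(\nu_t+\eta\xi)-\Phi_t(\nu_t)+\eta S_W(\xi).
\]
Dividing by $\eta$ and letting $\eta\to0$ yields $\ip\xi{w_t}\le S_W(\xi)$ for all $\xi$. As $W$ is closed and convex, the separation theorem gives $w_t\in W$.

Next move from $\nu_t$ toward $h$. For $0<\eta<1$, minimality and the homogeneity of $S_W$ give
\[
0\le\Phi_t(\nu_t-\eta(\nu_t-h))-\Phi_t(\nu_t)-\eta S_W(\nu_t-h).
\]
In the limit we obtain $\ip{\nu_t-h}{w_t}\ge S_W(\nu_t-h)\ge\ip{\nu_t-h}u$ for all $u\in W$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:low1}]
Let $p=1+1/q$, whose conjugate exponent is $q+1$. Let $X$ consist of tuples $x=(x_1,\dots,x_n)$, where each block $x_i\in\R^{2^q}$ has coordinates indexed by $\{\pm1\}^q$. With $\theta=N_1/N_n\le1$, the rounds of group $i$ use the norm
\[
\|x\|_{t-1}^2=\sum_{l\le i}\|x_l\|_{\mathbf p}^2+\theta^2\sum_{l>i}\|x_l\|_{\mathbf p}^2.
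\]
These norms increase. For $1<p\le2$, the function $\frac12\|\cdot\|_{\mathbf p}^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_{\mathbf p}$ \cite{bcl}. Summing this inequality over the blocks gives (A2) with $\sigma=1/q$.

Define $\chi_k\in\R^{2^q}$ by $\chi_k(s)=s_k$. In the $k$th round of group $i$, let $g_t$ equal $2^{-q/(q+1)}\gamma_i\varepsilon_{i,k}\chi_k$ on block $i$ and zero elsewhere. Choose the sign $\varepsilon_{i,k}$ so that $\ip{g_t}{w_t}\ge0$. The dual norm of $g_t$ is its $\ell_{q+1}$ norm, which is $\gamma_i$.

Let $y^{(i)}\in\R^n$ be the Euclidean unit vector in the direction of $(0,\dots,0,\gamma_i,\dots,\gamma_n)$, and put $a=\sum_i(N_i-N_{i-1})y^{(i)}$. Only $y^{(1)},\dots,y^{(i)}$ contribute to the first $i$ coordinates, so the triangle inequality gives $\sum_{l\le i}a_l^2\le N_i^2$. Let block $i$ of $u$ equal $-a_i/\sqrt2$ in the coordinate $(\varepsilon_{i,1},\dots,\varepsilon_{i,q})$ and zero elsewhere. For $t$ in group $i$,
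\[
\|u\|_{t-1}^2\le\tfrac12(N_i^2+\theta^2N_n^2)\le N_i^2,\qquad\frac{a_i\gamma_i}{2\sqrt2}\le-\ip{g_t}u\le a_i.
\]
It follows that $Q_T(u)\le qN_n^2$ and
\[
R_T(u)\ge\frac q3\sum_ia_i\gamma_i=\frac q3\sum_i(N_i-N_{i-1})\sqrt{\sum_{l\ge i}\gamma_l^2}=\frac{\sqrt q}3\sum_i(N_i-N_{i-1})\sqrt{V_T-V_{(i-1)q}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low2}]
Use $K$ phases of $n^2$ rounds each, and let $\theta=(1+Kn^2)^{-1/2}$. In phase $i$, use the norm $\|x\|_{t-1}^2=\sum_{l\le i}x_l^2+\theta^2\sum_{l>i}x_l^2$ and the gradients $g_t=\varepsilon_te_i$, where the $\varepsilon_t$ are independent uniform signs. The process $M_t=\epsilon-\sum_{s\le t}\ip{g_s}{w_s}$ is a martingale, and it is nonnegative by hypothesis. The maximal inequality gives
\[
\Pr\left[\max_tM_t\ge\tfrac14H\sqrt n\right]\le\frac{4\epsilon}H=\frac49K\,11^{-n}.
\]
A sum $S$ of $n$ independent signs has $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$. By the Paley--Zygmund inequality and symmetry, $\Pr[S\ge\sqrt n/2]\ge\frac3{32}\ge\frac1{11}$. Splitting a phase into $n$ runs of $n$ rounds, we see that its signs sum to at least $n^{3/2}/2$ with probability at least $11^{-n}$. Some phase has this property with probability at least $1-\exp(-K11^{-n})\ge\frac12K11^{-n}$.

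Since $\frac12>\frac49$, there is an outcome in which some phase $i$ has this property and $\max_tM_t<\frac14H\sqrt n$. Let $T$ be the last round of that phase, and let $u=-(H/n)e_i$. Then $Q_T(u)=H^2$, $\|u\|_{T-1}=H/n$, and
\[
R_T(u)=\epsilon-M_T-\sum_{t\le T}\ip{g_t}u\ge\epsilon-\tfrac14H\sqrt n+\tfrac12H\sqrt n.
\]
The norm of $u$ is $\theta H/n$ before phase $i$ and $H/n$ during it. Hence
\[
\Gamma_T(u)\le\frac Hn\left(\theta\sqrt{1+Kn^2}+\sqrt{1+n^2}\right)\le3H.\qedhere
\]
\end{proof}

\end{document}
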